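# Population Control versus Restarts: Sharp Exponents for Local Evolution Strategies on Fractional Brownian Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare population control with restarts on noise-free multimodal functions. The objective is an $H$-Hölder function on a $d$-dimensional cube plus a fractional Brownian field of index $H$. Put $D=d/H$.

We give a comparison-based evolution strategy that doubles its population when a test fails and shrinks it otherwise. For any $\beta,\delta>0$ and suitable parameters, it comes within $2^{-n}$ of the global optimum after $O(n^{D+\beta})$ evaluations, with probability $1-\delta$ and without restart.

Our lower bounds concern Gaussian runs that are *local*, meaning that they never sample many step-sizes away from an earlier parent. Among such runs, the exponent $D$ is optimal. Suppose moreover that the step-size neither lingers at one scale nor drops abruptly. Then restarts whose population never decreases within a run have optimal exponent exactly $D+1$. Under the same assumptions, restarts that use only truncation selection at a fixed ratio $\mu/\lambda$ need a budget superpolynomial in $n$.

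## 1 Introduction

### 1.1 Population control

In population control [6], a test decides during the run whether an evolution strategy (ES) needs more offspring or fewer. The method was designed for noisy functions. Cauwet and Teytaud [4] proposed its variant TBPSA as a substitute for restarts on noise-free multimodal functions, and supported this by experiments. They showed that it leaves bounded plateaus and that, under a local convergence assumption, it can remain in a local minimum.

The question behind their proposal remains open: **is it cheaper to adapt the population within one run than to restart with larger populations?** We answer it for local runs on a classical model of rugged landscapes.

### 1.2 Rough multimodal optimization

Fix $d\ge1$ and $H\in(0,1)$, and put $D=d/H>1$. We write $|\cdot|$ for the Euclidean norm. Distances and diameters use the maximum norm $\|\cdot\|$.

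Let $B$ be the continuous centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\mathbb E(B(x)-B(y))^2=|x-y|^{2H}$. The domain is $X=[1,2]^d$, placed away from the origin for convenience. Let $g$ be any deterministic $H$-Hölder function on $X$. We minimize
$$f=g+B\ \text{ on }X,\qquad f=+\infty\ \text{ outside }X.$$
Up to scaling, this includes any Lipschitz function plus an arbitrarily small multiple of $B$. The field is drawn once, so evaluations carry no noise.

The minimizer $x^*$ is almost surely unique [8, Lemma 2.6], and we put $\bar f=f-f(x^*)$. Given $n$, a *hit* is an evaluated point of $X$ within $2^{-n}$ of $x^*$. Probabilities are over both $B$ and the algorithm.

The table gives the number of evaluations needed for a hit, for arbitrarily small $\beta>0$. All rows concern local runs. *Gradual* means that the step-size does not drop abruptly, and *steady* adds that it does not linger at any scale. Definition 1 makes these terms precise.

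| Class | Lower bound | Upper bound |
|---|---|---|
| Any population control, with or without restarts | $n^{D-\beta}$ | $O(n^{D+\beta})$, by one steady run |
| Restarts, gradual, using only ranks within a generation, population nondecreasing in each run | $n^{D+1/2-\beta}$ | $O(n^{D+1+\beta})$ |
| Restarts, steady, population nondecreasing in each run | $n^{D+1-\beta}$ | $O(n^{D+1+\beta})$ |
| Restarts, steady, using only the set of the $\mu$ best, $\mu/\lambda$ fixed | $\exp(n^{c})$ for some $c>0$ | |

The mechanism is as follows. At each scale, the best valley leads the second best by a relative gap $\Gamma$, which is below $\theta$ with probability about $\theta$. Telling the two apart takes about $\Gamma^{-D}$ offspring. Among $n$ scales, the hardest costs about $n^D$, and all of them together cost little more. A population that can shrink pays this price a few times. A population that cannot shrink pays it at every later generation.

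### 1.3 Known results

**1.3.1 Population sizes and restarts.** Restarting with a doubled population (IPOP) is due to Auger and Hansen [1]. Schönenberger and Beyer [17] optimize such schemes in a model where a run succeeds once its population is large enough. Omeradzic and Beyer [15] study population control through scaling analyses and experiments.

On bit strings, adaptive population sizes can be provably faster than fixed ones [7, 16], but they can also be slow [10]. We know of no earlier proof of an advantage over restarts for an ES in a continuous domain.

**1.3.2 Brownian landscapes.** Brownian models of the objective go back to Kushner [9], and fractal models of rugged landscapes to Sorkin [18]. For Brownian motion on an interval, Calvin [2] proved a lower bound for all algorithms, and arbitrary polynomial rates are obtained in [3]. Grill, Valko and Munos [5] reach error $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations. Their method uses fitness values and refines many regions at once. It lies outside the class studied here, and we do not claim to improve on it.

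Our Lemma 2 extends their count of near-optimal points. Its Cameron–Martin shift follows an idea of Molchan [12]; see [13] for recent results at the maximum in dimension one. Lemma 4 is a Gaussian analogue of the isolation lemma [14]. The proof of Theorem 2 combines a Peierls-type counting argument with an idea used in [4]: alter the function where the run does not notice.

### 1.4 Optimization algorithms

**1.4.1 Runs and restart schemes.** Fix $\tau\ge0$. At generation $j$, a *run* chooses a parent $x_j$, a step-size $\sigma_j>0$, and integers $\lambda_j\ge1$ and $0\le\mu_j\le\lambda_j$. It draws
$$x_{j,i}=x_j+\sigma_j e^{\tau\mathcal N'_{j,i}}\mathcal N_{j,i},\qquad 1\le i\le\lambda_j,$$
with fresh independent standard Gaussians of dimensions $1$ and $d$. Each offspring has a density bounded by $e^{d^2\tau^2/2}\sigma_j^{-d}$.

The run is then told which $\mu_j$ offspring are the best, with ties broken by index, and it is told the fitness values of *all the other* offspring. Its choices are arbitrary measurable functions of its past draws, of what it was told, and of a private random seed. Three cases matter.

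- With $\mu_j=0$, all values are revealed. This covers the Gaussian-evolutionary algorithms of [4], TBPSA included.
- With $\mu_j=1$, the run can compute the whole ranking of the generation.
- A $(\mu/\mu,\lambda)$-ES with equal weights needs only the set of selected offspring, so it can be run with $\mu_j=\mu$.

A *restart scheme with budget $T$* has a list of at most $T^2$ runs, none of which sees the others. It launches, interleaves and aborts them by any rule. It executes whole generations and makes at most $T$ evaluations in total. By indexing the list with pairs (run number, population size), the scheme can choose each new population size in view of the earlier runs.

**1.4.2 ClusterPSA: population control with a clustering test.** The parameters are $\alpha\in(0,1]$ and an integer $m_0\ge2$. Put $m_k=\lceil m_0(k+1)^\alpha\rceil$. Start from any $x\in X$, at stage $k=0$, with $\lambda=4m_0$, and repeat:

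1. Put $\sigma=2^{-k}$ and $\mu=m_k$. Draw $\lambda$ offspring $x+\sigma\mathcal N$.
2. Test whether the $\mu$ best lie in $X$ and form a set of diameter at most $\sigma/4$.
3. If they do not, double $\lambda$.
4. If they do, replace $x$ by their average, increase $k$ by one, and replace $\lambda$ by $\max(\lfloor2^{-1/4}\lambda\rfloor,4m_k)$.

The factors $2$ and $2^{-1/4}$ come from TBPSA. The algorithm differs from TBPSA in three ways: the test looks at positions, $\mu$ is not doubled along with $\lambda$, and the test drives the parent and step-size updates.

## 2 How close are the competitors of the optimum?

Constants $c,C>0$ may depend on $d,H,g,\tau$ and may change from line to line. We write $\varphi$ for the standard Gaussian density and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

A *cell of level $k$* is a closed dyadic subcube of $X$ of side $2^{-k}$. Its center is $c_Q$, and $2Q$ is the open concentric cube of twice the side. Put $\eta_k=2^{-kH}$.

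Fix a smooth $\psi:\mathbb R^d\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. The *bump* of a level-$k$ cell is
$$\phi_Q(x)=\eta_k\,\psi(2^k(x-c_Q)).$$

We use a standard consequence of the spectral representation of $B$ and of the Cameron–Martin theorem [11]. For each smooth compactly supported $\phi$ with $\phi(0)=0$, there is a centered variable $W(\phi)$, linear in $\phi$ and jointly Gaussian with $B$, such that
$$\operatorname{Cov}(B(x),W(\phi))=\phi(x),\qquad \operatorname{Var}W(\phi)=[\phi]^2:=c_{d,H}\int|\hat\phi(\omega)|^2|\omega|^{d+2H}d\omega .$$
For measurable $F\ge0$,
$$\mathbb E F(f+\phi)=\mathbb E\big[F(f)\,e^{W(\phi)-[\phi]^2/2}\big].\tag{1}$$
By scaling, $[\phi_Q]=[\psi]$ for every cell $Q$.

### 2.1 Disjoint bumps can be moved independently

**Lemma 1.** *There is $\gamma>0$ with the following property. Let $\mathcal Q$ be a finite family of cells, of any levels, whose cubes $2Q$ are disjoint. Then $f$ has the law of*
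$$f'+\gamma\sum_{Q\in\mathcal Q}\xi_Q\phi_Q,$$
*where $f'$ is continuous on $X$ and the $\xi_Q$ are independent standard Gaussians, independent of $f'$.*

**Proof:** Let $\nabla_w$ be the finite difference operator of order $d+1$ and step $w$. By Plancherel's theorem, $[\phi]^2$ is a constant multiple of
$$\iint|\nabla_w\phi(x)|^2|w|^{-2d-2H}\,dx\,dw.$$
For given $(x,w)$, at most $d+2$ of the numbers $\nabla_w\phi_Q(x)$ are nonzero. Hence $[\sum a_Q\phi_Q]^2\le\gamma^{-2}\sum a_Q^2$, with $\gamma^{-2}=(d+2)[\psi]^2$.

Let $\ell$ be a finite linear combination of point evaluations, and take $a_Q=\ell(\phi_Q)$. Then
$$\sum a_Q^2=\operatorname{Cov}\Big(\ell(B),W\big(\textstyle\sum a_Q\phi_Q\big)\Big)\le\gamma^{-1}\Big(\operatorname{Var}\ell(B)\sum a_Q^2\Big)^{1/2}.$$
So $\gamma^2\sum\ell(\phi_Q)^2\le\operatorname{Var}\ell(B)$. Subtracting $\gamma^2\sum\phi_Q(x)\phi_Q(y)$ from the covariance of $B$ therefore leaves the covariance of a centered Gaussian field $B'$. Its increments have no larger variance than those of $B$, so it has a continuous version. Take $f'=g+B'$. ∎

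**Remark.** Let $E\subset X$ be compact and disjoint from all the $2Q$. Given $f'$, the event $\{x^*\in E\}$ says that $f\ge\min_Ef'$ everywhere. It is either empty or equal to
$$\{\xi_Q\ge t_Q\text{ for all }Q\},\qquad t_Q=\sup_{y\in X,\ \phi_Q(y)>0}\frac{\min_Ef'-f'(y)}{\gamma\phi_Q(y)}.\tag{2}$$
Given $f'$ and this event, the $\xi_Q$ remain independent, and each stochastically dominates a standard Gaussian.

### 2.2 Few cells are nearly optimal

A level-$k$ cell $Q$ is *$A$-good* if $\min_Q\bar f\le A\eta_k$, and *good* if it is $1$-good. Let $N_k(A)$ be the number of $A$-good cells of level $k$.

Call a standard Gaussian $\xi$, jointly Gaussian with $B$, *$b$-mild at level $k$* if the function $u(x)=\operatorname{Cov}(B(x),\xi)$ has oscillation at most $b\eta_k$ on $X$. Here $b\ge1$. The field $f-\xi u$ is independent of $\xi$.

Let $t\ge0$, and let $I\subset\{s:t\le|s|\le t+1\}$ be a set of measure at most $\theta$ that depends only on $f-\xi u$. For each level-$k$ cell $Q$,
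$$\mathbb P(Q\text{ is good},\ \xi\in I)\le\theta e^{-t^2/2}\,\mathbb P\big(Q\text{ is }(t+3)b\text{-good}\big).\tag{3}$$
To see this, let $\mathcal E$ be the event that $Q$ is $(t+2)b$-good for $f-\xi u$. The left side is at most $\theta\varphi(t)\mathbb P(\mathcal E)$. On $\mathcal E\cap\{|\xi|\le1\}$, which has probability at least $\mathbb P(\mathcal E)/2$, the cell $Q$ is $(t+3)b$-good for $f$. This proves (3).

**Lemma 2.** *Let $p\ge1$. The following bounds hold uniformly in $k$.*

*(i) $\|N_k(A)\|_p\le C_pA^D$ for $A\ge1$.*

*(ii) Attach at most $L$ variables, $b$-mild at level $k$, to each level-$k$ cell. Let $Z$ be the largest absolute value among those attached to good cells. Then $\|Z\|_p\le C_p\sqrt{\log(2Lb)}$.*

**Proof:** Fix a maximal level $k_0$ and put $\nu_p=\max_{k\le k_0}\|N_k(1)\|_p$, a finite number that is at least $1$. Let $k\le k_0$.

With $q=\lceil H^{-1}\log_2A\rceil$, each $A$-good cell of level $k$ lies in a good cell of level $\max(k-q,0)$. Thus
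$$\|N_k(A)\|_p\le2^dA^D\nu_p.\tag{4}$$
Sum (3) over the cells, the attached variables, and the values $t,t+1,\dots$. By (4),
$$\mathbb P(Z\ge t)\le CLb^D\nu_1e^{-t^2/3}.\tag{5}$$
It remains to bound $\nu_p$ independently of $k_0$.

If $Q$ is good for $f$, then all minimizers of $f-2\phi_Q$ lie in $2Q$. Moreover, every level-$k$ cell that is good for $f$ is $3$-good for $f-2\phi_Q$. By (1),
$$\mathbb E N_k(1)^p=\sum_Q\mathbb E\big[\mathbf 1_{Q\text{ good}}\,N_k(1)^{p-1}\big]\le\sum_Q\mathbb E\big[\mathbf 1_{x^*\in2Q}\,N_k(3)^{p-1}e^{-2W(\phi_Q)}\big].$$

Attach to each cell the variables $W(\phi_Q)/[\psi]$ of the at most $3^d$ cells $Q$ that touch it. These variables are $C$-mild. At most $2^d$ cells satisfy $x^*\in2Q$, and each of them touches a good cell. Therefore
$$\mathbb E N_k(1)^p\le2^d\,\mathbb E\big[N_k(3)^{p-1}e^{2[\psi]Z}\big].$$

For $p=1$, the Cauchy–Schwarz inequality and (5) give $\nu_1\le C\sqrt{\nu_1}$, so $\nu_1\le C$. For $p>1$, Hölder's inequality, (4) and (5) then give $\nu_p^p\le C_p\nu_p^{p-1}$. Hence $\nu_p\le C_p$, and both claims follow from (4) and (5). ∎

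Let $O_k$ be the smallest number $\ge1$ such that $\bar f\le O_k\eta_k$ at all points of $X$ within $5\cdot2^{-k}$ of a good level-$k$ cell. Put
$$S_k=\{y\in X:\bar f(y)\le O_k\eta_k\},\qquad V_k=2^{kd}\operatorname{vol}(S_k).$$

**Lemma 3.** *For every $p\ge1$, the norms $\|O_k\|_p$ and $\|V_k\|_p$ are bounded uniformly in $k$.*

**Proof:** The second difference $\Delta(y,w)=B(y+2w)-2B(y+w)+B(y)$ has variance $(4-4^H)|w|^{2H}$. Up to a term independent of $x$, its covariance with $B(x)$ is
$$-\tfrac12\big(|r+w|^{2H}-2|r|^{2H}+|r-w|^{2H}\big),\qquad r=y+w-x.$$
This equals $-\operatorname{Cov}(B(r+w)-B(r),B(w))$, whose absolute value is at most $|w|^{2H}$. After normalization, $\Delta(y,w)$ is therefore $b$-mild at level $k$ with $b=\max(1,C|w|^H/\eta_k)$. By telescoping, almost surely,
$$B(y+w)-B(y)=-\sum_{i\ge0}2^{-i-1}\Delta(y,2^iw).$$

For $h\ge k$, let $I_h$ be the largest value of $|B(y+w)-B(y)|$ over $w\in2^{-h}\{-1,0,1\}^d$ and over points $y\in2^{-h}\mathbb Z^d$ within $6\cdot2^{-k}$ of a good level-$k$ cell. Apply Lemma 2(ii) to the $i$-th term, with $L=C2^{(h-k)d}$ and $b=C2^{iH}$:
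$$\|I_h\|_p\le C_p\eta_h\sum_{i\ge0}2^{-i(1-H)}\sqrt{1+i+h-k}\le C_p\eta_h\sqrt{1+h-k}.$$

Approximate each point by its successive dyadic roundings. On the $5\cdot2^{-k}$-neighborhood of a good cell, the oscillation of $B$ is then at most $C\sum_{h\ge k}I_h$. The oscillation of $g$ there is at most $C\eta_k$. Hence $\|O_k\|_p\le C_p$.

Finally, $V_k\le N_k(O_k)$, so $V_k^p\le\sum_{A=1}^\infty N_k(A+1)^p\,\mathbf 1_{O_k\ge A}$. The expectation of this sum is bounded, by Cauchy–Schwarz, Lemma 2(i) and the moment bounds on $O_k$. ∎

### 2.3 Near ties are rare at each scale, but occur at many scales

The *gap at level $k$* is
$$\Gamma_k=\min\Big(1,\ \eta_k^{-1}\inf\{\bar f(y):\|y-x^*\|\ge2^{-k}\}\Big).$$

**Lemma 4.** *$\mathbb P(\Gamma_k\le\theta)\le C\theta$ for all $k$ and all $\theta>0$.*

**Proof:** We may assume $\theta<1$. Suppose $\Gamma_k\le\theta$, and let $Q$ be a level-$(k+1)$ cell containing $x^*$. Then $Q$ is good and
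$$0\le\min_{X\setminus2Q}f-\min_Qf\le\theta\eta_k.$$
For a fixed $Q$, take $\xi=W(\phi_Q)/[\psi]$, so that $u=\phi_Q/[\psi]$. The difference of minima equals a function of $f-\xi u$, minus $\xi\eta_{k+1}/[\psi]$. So $\xi$ lies in an interval of length $C\theta$ determined by $f-\xi u$. Sum (3) over $Q$ and over integers $t\ge0$, and use Lemma 2(i). ∎

Let $\mathcal K_n$ be the set of multiples of $3$ in $[3,n/2]$.

**Lemma 5.** *Let $a,b>0$ with $a+b<1$. With probability tending to $1$, at least $n^b$ levels $k\in\mathcal K_n$ have a point $z_k\in X$ with*
$$1.5\le2^k\|z_k-x^*\|\le4.5,\qquad \bar f(z_k)\le n^{-a}\eta_k.$$

**Proof:** Put $A=(\log n)^{1/4}$. Let $\mathcal O$ be the event that at most a quarter of the levels in $\mathcal K_n$ have $O_k>\gamma A$. By Lemma 3 and Markov's inequality, $\mathbb P(\mathcal O)\to1$.

Fix a level-$n$ cell $R$. For $k\in\mathcal K_n$, translate its level-$k$ ancestor by $3\cdot2^{-k}$ along the first axis, in a direction that keeps it in $X$. Call the result $R_k$. All distances between $R$ and $2R_k$ lie between $1.5\cdot2^{-k}$ and $4.5\cdot2^{-k}$. The cubes $2R_k$ are therefore disjoint from each other and from $R$.

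Apply Lemma 1 to the cells $R_k$, and (2) with $E=R$. Write $\xi_k,t_k$ for the resulting variables. On $\{x^*\in R\}$,
$$\xi_k-t_k=\inf_{y\in X,\ \phi_{R_k}(y)>0}\frac{\bar f(y)}{\gamma\phi_{R_k}(y)}.$$
Taking $y=c_{R_k}$ gives $\xi_k-t_k\le O_k/\gamma$. The same formula shows that a point $z_k$ exists whenever $\xi_k-t_k<n^{-a}/\gamma$.

Now condition on $f'$ and on $x^*\in R$. With probability $1-o(1)$, uniformly, at most a quarter of the $\xi_k$ are below $-A$. If this and $\mathcal O$ both hold, then at least half of the $t_k$ are at least $-2A$.

This last property depends only on $f'$. Suppose it holds. The Gaussian hazard rate is increasing, so it is at least $\varphi(2A)=n^{-o(1)}$ on $[-2A,\infty)$. Each level with $t_k\ge-2A$ thus satisfies $\xi_k-t_k<n^{-a}/\gamma$ with probability at least $n^{-a-o(1)}$, independently of the others. By Chernoff's bound, at least $n^b$ levels do so, with probability $1-o(1)$.

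We have shown that
$$\mathbb P(x^*\in R,\ \mathcal O,\ \text{the conclusion fails})\le o(1)\,\mathbb P(x^*\in R),$$
uniformly in $R$. Each point lies in at most $2^d$ cells, so summing over $R$ proves the lemma. ∎

## 3 Can population control beat restarts?

### 3.1 Test-based population control finds the global optimum in one run

**Theorem 1 (population control achieves every exponent above $D$).** *Let $\alpha\in(0,1]$ and $\delta>0$. Let $m_0$ be large enough in terms of $d,H,g,\alpha,\delta$. With probability at least $1-\delta$, the following holds for all $n\ge1$. ClusterPSA passes its $n$-th test after at most*
$$C\,m_0^{2D+1}\,n^{D+\alpha(2D+1)}$$
*evaluations. At that moment, the selected offspring and the new parent are within $2^{-n}$ of $x^*$.*

Here "passes its $n$-th test" means that the test succeeds for the $n$-th time, which completes stage $n-1$.

**Proof:**

*A regular landscape.* Put $\theta_k=1/((k+1)m_k)$ and consider the conditions
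$$O_h\le m_k\ \text{ and }\ V_h\le m_k^{1/4}\qquad\text{whenever }0\le k\le h\le k+m_k,\tag{6}$$
$$\sum_{k\ge0}\theta_k/\Gamma_{k+3}<1.\tag{7}$$
By Lemma 3, condition (6) fails with probability at most $C_p\sum_km_k^{1-p/4}$, and we take $p>4+4/\alpha$. By Lemma 4, condition (7) fails with probability at most
$$\sum_k\mathbb E\min(1,\theta_k/\Gamma_{k+3})\le C\sum_k\theta_k\log(e/\theta_k).$$
Both bounds tend to $0$ as $m_0\to\infty$. Fix an $f$ satisfying (6) and (7).

Consider a generation of stage $k$ whose parent is within $\sigma=2^{-k}$ of $x^*$. For $h\ge k$, let $Q_h$ be a level-$h$ cell containing $x^*$, so that $Q_h\subset S_h$. With $c_0=\varphi(2)^d$, each offspring $y$ satisfies
$$\mathbb P(y\in Q_h)\ge c_02^{-(h-k)d},\qquad \mathbb P(y\in S_h)\le V_h2^{-(h-k)d}.\tag{8}$$

*A large population passes the test.* Let $h$ be the least integer with $m_k\eta_h<\Gamma_{k+3}\eta_{k+3}$, and put
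$$\lambda_k^*=2c_0^{-1}m_k2^{(h-k)d},\qquad\text{so that}\qquad 4m_k\le\lambda_k^*\le Cm_k^{D+1}\Gamma_{k+3}^{-D}.$$
By (7), $\Gamma_{k+3}^{-1}\le m_k^{1+1/\alpha}$. Hence $\lambda^*_k\le m_k^{C_\alpha}$ for a constant $C_\alpha$ independent of $k$ and $m_0$. Also $h\le k+m_k$ when $m_0$ is large. By (6) and the definition of the gap, $S_h$ lies within $\sigma/8$ of $x^*$.

Suppose $\lambda\ge\lambda_k^*$. By (8) and Chernoff's bound, at least $m_k$ offspring fall in $Q_h$, except with probability $e^{-m_k/4}$. Since $S_h$ is a sublevel set, it then contains the $m_k$ best offspring, and the test passes.

*A passed test is reliable.* Suppose $4m_k\le\lambda\le2m_k^{C_\alpha}$. Now let $h$ be the largest integer with $\lambda2^{-(h-k)d}\ge\sqrt{m_k}$. For large $m_0$ we have $k+2\le h\le k+m_k$.

Some offspring falls in $Q_h$, except with probability $e^{-c_0\sqrt{m_k}}$. The number of offspring in $S_h$ has mean at most $2^dm_k^{3/4}$, so it is below $m_k$, except with probability $e^{-m_k}$.

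When both events occur, an offspring in $Q_h$ is selected, and it is within $\sigma/4$ of $x^*$. If the test passes, all selected offspring and their average are therefore within $\sigma/2$ of $x^*$.

*Induction and cost.* The first parent is within distance $1$ of $x^*$. As long as none of the exceptional events above has occurred, the parent of stage $k$ is within $2^{-k}$ of $x^*$, and the largest population $\bar\lambda_k$ of that stage satisfies
$$\bar\lambda_k\le\max(2^{-1/4}\bar\lambda_{k-1},\,2\lambda_k^*)\le2m_k^{C_\alpha},\qquad \bar\lambda_{-1}=0.$$
The stage then has at most $1+\log_2\bar\lambda_k\le m_k$ generations, and it costs at most $2\bar\lambda_k$ evaluations.

The probability that an exceptional event ever occurs is thus at most $\sum_k3m_ke^{-c\sqrt{m_k}}$, which tends to $0$ as $m_0\to\infty$. If none occurs, then by (7) and $D\ge1$ the first $n$ stages cost at most
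$$2\sum_{k<n}\bar\lambda_k\le C\sum_{k<n}\lambda_k^*\le Cm_n^{D+1}\Big(\sum_{k<n}\Gamma_{k+3}^{-1}\Big)^D\le Cm_n^{D+1}(nm_n)^D.$$
This is the stated bound. ∎

**Remark.** On the same event, (6) shows that the best-so-far recommendation of [4] has simple regret at most $m_n2^{-nH}$ after $n$ stages.

### 3.2 Local runs fail unless they resolve the near ties

**Definition 1.** Let $K\ge1$. An *octave* is an interval $[2^{-s},2^{1-s})$ with $s\in\mathbb Z$. A finite initial sequence of generations of a run is:

- *$K$-local* if $\|x_{j',i}-x_j\|\le K\sigma_j$ for all $j\le j'$ and all $i$;
- *$K$-gradual* if $\sigma_{j+1}\ge\sigma_j/K$ throughout;
- *$K$-steady* if it is $K$-gradual and no octave contains $\sigma_j$ for more than $K$ indices $j$.

**Remarks.**

- We take $K$ to be a small power of $n$.
- Suppose that $\tau=0$, that each new parent is a convex combination of the offspring, and that $\sigma_{j+1}/\sigma_j$ stays in a fixed compact subset of $(0,1)$. For large $K$, all three properties hold as soon as every Gaussian draw has norm at most $cK$. For up to $e^{3K}$ draws, this has probability tending to $1$. For such algorithms, the lower bounds below need no unverified hypothesis.
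- For self-adaptive step-sizes, locality and steadiness are assumptions, as local convergence is in [4].

**Definition 2.** Given $n$ and $v>0$, an initial sequence of generations is *$v$-blind* if, for every octave $I\subset[2^{-2n/3},\infty)$,
$$\sum_{j:\ \sigma_j\in I}\binom{\lambda_j}{\mu_j+1}v^{\mu_j+1}\le1.$$

A value in a sublevel set is revealed only if $\mu_j+1$ offspring fall in that set. The summand bounds the probability of this for a set of probability $v$.

**Theorem 2 (a local blind run misses the optimum).** *Let $a,b,\kappa>0$ satisfy $b+(a+d\kappa)/D<1$. There are events $\mathcal G_n$, depending only on $f$, with $\mathbb P(\mathcal G_n)\to1$ and with the following property for all large $n$.*

*Take any run and any $t\ge1$. Let $\mathcal A$ be the event that its $t$-th offspring $y_t$ is a hit, and that the run is $n^\kappa$-local and $n^{-a}$-blind up to and including the generation of $y_t$. Then*
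$$\mathbb P(\mathcal G_n\cap\mathcal A)\le\exp(-n^b).$$

**Corollary 1 (the cost of restarts).** *Let $0<\beta<1$ and $K=n^{\beta/(10d)}$. Consider a restart scheme with budget $T$, which may depend on $n$. In each case below, the probability tends to $0$ that some run produces a hit while being $K$-local and having the listed properties, up to and including the generation of the hit.*

*(a) $T\le n^{D-\beta}$, with no further property.*

*(b) $T\le n^{D+1/2-\beta}$; the run is $K$-gradual, $\lambda_j$ is nondecreasing, and $\mu_j\ge1$.*

*(c) $T\le n^{D+1-\beta}$; the run is $K$-steady and $\lambda_j$ is nondecreasing.*

*(d) $T\le e^K$; the run is $K$-steady and $\mu_j\ge\lambda_j/K$.*

**Proof of the theorem:** Put $K=n^\kappa$ and $v=n^{-a}$. Choose $\epsilon>0$ with
$$b+\epsilon+(a+d\kappa+3\epsilon)/D<1.$$
Let $M=\lceil n^{b+\epsilon}\rceil$, and let $q$ be the least integer with $2^{qd}\ge n^{a+d\kappa+2\epsilon}$. For large $n$, we have $2^{-qH}\ge n^{-(a+d\kappa+3\epsilon)/D}$.

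Let $\mathcal G_n$ be the event that both of the following hold:

- $V_h\le n^\epsilon$ for all $h\le n$;
- at least $M$ levels $k\in\mathcal K_n$ have a point $z_k\in X$ with $1.5\le2^k\|z_k-x^*\|\le4.5$ and $\bar f(z_k)\le\eta_{k+q}$.

Lemmas 3 and 5 give $\mathbb P(\mathcal G_n)\to1$.

On $\mathcal G_n$, choose $M$ such levels and, for each of them, a level-$(k+q)$ cell $Z_k$ containing such a point. The choice depends only on $f$. We call these cells *decoys*. They are good, so
$$2Z_k\cap X\subset S_{k+q},\qquad \operatorname{vol}(S_{k+q})\le n^{-\epsilon}\,v\,(2^kK)^{-d}.\tag{9}$$

Say that a cell $Q$ is *seen* if the value of some offspring in $2Q\cap X$ is revealed in a generation before that of $y_t$.

*Step 1: most decoys are not seen.* Condition on an $f$ in $\mathcal G_n$.

Suppose that $\mathcal A$ holds and that $Z_k$ is seen at generation $j$. Then at least $\mu_j+1$ offspring of that generation lie in $S_{k+q}$. The offspring in $2Z_k$ is at distance at least $2^{-k}$ from $y_t$. By locality, both points are within $K\sigma_j$ of $x_j$. Hence $\sigma_j\ge2^{-k}/(2K)$.

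Call a chosen level $k$ *eligible* at generation $j$ if $\sigma_j\ge2^{-k}/(2K)$ and the run is $v$-blind up to and including generation $j$. This is decided before the offspring of generation $j$ are drawn. An eligible level raises an *alarm* if at least $\mu_j+1$ of these offspring fall in $S_{k+q}$. On $\mathcal A$, the number of seen decoys is at most the number of alarms.

Let $k$ be eligible. By (9) and the density bound, an offspring falls in $S_{k+q}$ with probability at most $v\,w_{j,k}$, where
$$w_{j,k}=Cn^{-\epsilon}(2^kK\sigma_j)^{-d}\le1.$$
The conditional probability of an alarm is therefore at most
$$p_{j,k}=w_{j,k}\binom{\lambda_j}{\mu_j+1}v^{\mu_j+1}.$$
Put $p_{j,k}=0$ when $k$ is not eligible.

Since $k\le n/2$, eligible step-sizes lie in octaves covered by Definition 2. The factors $w_{j,k}$ decrease geometrically along these octaves. Blindness thus gives $\sum_jp_{j,k}\le Cn^{-\epsilon}$ for each $k$.

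Let $Y_j$ be the number of alarms at generation $j$, and let $k_1<k_2<\cdots$ be its eligible levels. They differ by at least $3$, so $p_{j,k_r}\le8^{1-r}p_{j,k_1}$. Also $Y_j$ is at most the largest $r$ for which $k_r$ raises an alarm. Hence
$$\mathbb E[2^{Y_j}\mid\text{past}]\le1+\sum_r2^rp_{j,k_r}\le\exp\Big(3\sum_kp_{j,k}\Big).$$
The products $\prod_{j\le J}2^{Y_j}\exp(-3\sum_kp_{j,k})$ form a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P\Big(\sum_jY_j\ge M/2\Big)\le2^{-M/2}e^{CMn^{-\epsilon}}\le e^{-M/4}.\tag{10}$$

*Step 2: a run that leaves many decoys unseen is rarely right.* Fix a level-$n$ cell $R$. Let $R^+$ be the set of points of $X$ within $2^{-n}$ of $R$. Consider all cells $Q$ of level $k+q$, with $k\in\mathcal K_n$, such that
$$2Q\subset\{y:\ 2^{-k}<\|y-c_R\|<5\cdot2^{-k}\}.$$
There are at most $L=n10^d2^{qd}$ such cells, and $L$ is polynomial in $n$. The shells are disjoint from each other and from $R^+$. Split the cells into $2^d$ classes according to the parities of their integer coordinates. Within a class, the cubes $2Q$ are disjoint.

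On $\mathcal G_n\cap\mathcal A\cap\{y_t\in R\}$, we have $x^*\in R^+$, and for large $n$ every decoy is one of these cells. Put $M'=M/2^{d+2}$. If fewer than $M/2$ decoys are seen, then for some class $\mathcal Q$ the following event occurs:
$$\mathcal B=\{y_t\in R,\ \ x^*\in R^+,\ \text{ at least }2M'\text{ cells of }\mathcal Q\text{ are good and unseen}\}.$$

We bound $\mathbb P(\mathcal B)$ for fixed $R$ and $\mathcal Q$. Apply Lemma 1 to $\mathcal Q$. Condition on $f'$, on the seed of the run, and on all its Gaussian draws. Everything is now a function of the standard Gaussian vector $\xi=(\xi_Q)$.

Call $Q$ *low* if $\xi_Q<-\sqrt{2\log L}$. By (2), given $x^*\in R^+$, the number of low cells is dominated by a binomial variable with parameters $L$ and $1/L$. It reaches $M'$ with probability at most $6e^{-M'}$.

Let $\mathcal B'$ be the part of $\mathcal B$ with fewer than $M'$ low cells. For $\xi\in\mathcal B'$, let $F(\xi)$ be the set of cells of $\mathcal Q$ that are good, unseen and not low. It has at least $M'$ elements.

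For $U\subset F(\xi)$, let $\xi^U$ be obtained from $\xi$ by subtracting $2/\gamma$ from the coordinates in $U$. This replaces $f$ by $f-2\sum_{Q\in U}\phi_Q$. The operation has three properties.

1. *It preserves $y_t\in R$.* In each generation before that of $y_t$, only values of offspring already among the $\mu_j$ best are lowered. The set of the $\mu_j$ best and the revealed values do not change. By induction on the generations, the run draws the same $y_t$.

2. *The set $U$ can be recovered from $\xi^U$.* It consists of the cells of $\mathcal Q$ on which the new function goes strictly below $\min_{R^+}f'$. Indeed, this number was the global minimum before the change, and each cell of $U$ was good.

3. *It costs little density.* Since no cell of $U$ is low, the Gaussian density at $\xi^U$ is at least $\rho^{|U|}$ times the density at $\xi$, where
$$\rho=\exp\big(-2\gamma^{-1}\sqrt{2\log L}-2\gamma^{-2}\big)=n^{-o(1)}.$$

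By properties 1 and 2, the sets $\{\xi^U:\xi\in\mathcal B',\ F(\xi)\supset U\}$, indexed by $U\subset\mathcal Q$, are disjoint subsets of $\{y_t\in R\}$. By property 3,
$$\mathbb P(y_t\in R)\ge\sum_U\rho^{|U|}\,\mathbb P(\mathcal B',\ F(\xi)\supset U)=\mathbb E\big[\mathbf 1_{\mathcal B'}(1+\rho)^{|F(\xi)|}\big]\ge(1+\rho)^{M'}\mathbb P(\mathcal B').$$
Removing the conditioning, we obtain
$$\mathbb P(\mathcal B)\le6e^{-M'}\,\mathbb P(x^*\in R^+)+(1+\rho)^{-M'}\,\mathbb P(y_t\in R).$$

Each point belongs to boundedly many sets $R$ and $R^+$. Sum over $R$ and over the classes, and add (10):
$$\mathbb P(\mathcal G_n\cap\mathcal A)\le e^{-M/4}+Ce^{-M'}+C(1+\rho)^{-M'}.$$
Since $\rho M'=n^{b+\epsilon-o(1)}$, this is at most $\exp(-n^b)$ for large $n$, uniformly in the run and in $t$. ∎

**Proof of the corollary:** Put $\kappa=\beta/(10d)$. There are at most $T^3$ pairs consisting of a run and an offspring index $t\le T$. In each case we show that the run is $v$-blind, with $v=n^{-a}$ and $a+d\kappa<D$. Theorem 2 then bounds the probability by $\mathbb P(\mathcal G_n^c)+T^3\exp(-n^b)$ for some $b>0$. We use that the summand in Definition 2 is at most $(\lambda_jv)^{\mu_j+1}$.

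(a) Take $a=D-\beta$. The sum is at most $Tv\le1$.

(b), (c) An offspring drawn with $\sigma_j\ge2^{-0.9n}$ is a hit with probability at most $C2^{-nd/10}$. By a union bound, we may ignore such hits. By gradualness, a generation with $\sigma_j\ge2^{-2n/3}$ is then followed by at least $n/K$ generations up to the hit. Their populations are at least $\lambda_j$, so $\lambda_j\le TK/n$.

Take $a=D-\beta/2$, which gives $\lambda_jv\le1$ for these generations. In case (b), the sum is at most
$$\sum_j(\lambda_jv)^2\le T\cdot\frac{TK}{n}\,v^2\le n^{\kappa-\beta}\le1.$$
In case (c), the sum over an octave is at most $K\cdot(TK/n)\,v\le n^{2\kappa-\beta/2}\le1$.

(d) Take $a=3\kappa$. Each summand is at most $(eKv)^{\mu_j+1}\le eKv$. The sum over an octave is therefore at most $eK^2v\le1$ for large $n$. Since $(a+d\kappa)/D\le0.4$, we may take $b=1/2$, and $T^3e^{-\sqrt n}\to0$. ∎

### 3.3 Both exponents are sharp

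**Proposition 1 (restarts achieve every exponent above $D+1$).** *For $r=1,2,\dots$, run the $(1,2^r)$-ES from any point of $X$, with $\tau=0$ and step-sizes $2^{-k}$ for $0\le k<n$. For every $\beta>0$, this scheme produces a hit within $O(n^{D+1+\beta})$ evaluations, with probability tending to $1$.*

**Proof:** Put $\epsilon=\beta/(3D)$. By Lemmas 3 and 4, with probability tending to $1$, we have $O_h\le n^\epsilon$ for all $h\le2n$ and $\Gamma_{k+3}\ge n^{-1-\epsilon}$ for all $k<n$. Fix such an $f$.

Given $k<n$, let $h$ be the least integer with $n^\epsilon\eta_h<n^{-1-\epsilon}\eta_{k+3}$. Then $S_h$ lies within $2^{-k-3}$ of $x^*$, and $2^{(h-k)d}\le Cn^{D(1+2\epsilon)}$.

Consider the first run with $2^r\ge n^{D+\beta}$. Suppose its parent at generation $k$ is within $2^{-k}$ of $x^*$. By (8), some offspring falls in $Q_h\subset S_h$, except with probability $\exp(-cn^{D\epsilon})$. The best offspring is then within $2^{-k-3}$ of $x^*$. By induction and a union bound, this run produces a hit. The total cost up to its end is at most $4n^{D+1+\beta}$. ∎

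These runs and ClusterPSA belong to the classes covered by Corollary 1. Over polynomially many evaluations, all Gaussian draws have norm $O(\sqrt{\log n})$ with probability tending to $1$. The parent moves only when the step-size is halved, so both algorithms are $O(\sqrt{\log n})$-local. The runs of Proposition 1 spend one generation in each octave. On the event constructed for Theorem 1, ClusterPSA spends $O(\log n)$ generations in each of its first $n$ octaves.

Among local steady runs, the best exponent is therefore $D$ when the population may rise and fall. It is $D+1$ when the population may not fall within a run, even with restarts.

## 4 Conclusion

On fractional Brownian landscapes, a test on the selected offspring lets a single run converge to the global optimum with high probability. Its cost has the best exponent available to local runs. It saves a factor $n^{1-\beta}$, for any $\beta>0$, over all restart schemes built from local steady runs with constant or growing populations.

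For such runs, the lower bounds also identify two requirements. The population must come back down after a difficult scale. If only the set of selected offspring is used, the ratio $\lambda/\mu$ must also be allowed to grow, since doubling $\lambda$ and $\mu$ together does not resolve near ties.

### Further work

Theorem 1 concerns ClusterPSA, and we have proved no upper bound for TBPSA itself. We have not proved that self-adaptive runs are local and steady on these landscapes. For restarts that are only gradual, the exponent lies between $D+1/2$ and $D+1$, and its value is open. Niching and covariance adaptation fall outside our lower bounds and may do better than $D$.
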